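\documentclass[11pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Qb}{\mathbb{Q}_{\mathrm{b}}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\avar}{AVaR}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cl}{cl}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Risk Forms: A Finite-Dimensional Proof\\ of the Dual and Kusuoka Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the dual representation theorem for risk forms of Dentcheva and Ruszczy\'nski, and of the resulting Kusuoka representation. Its only tools are Jensen's inequality and the existence of a subgradient of a convex function of finitely many variables. The state space, originally required to be Polish and uncountable, may be any measurable space. We also include a brief proof of the risk disintegration formula.
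\end{abstract}

\section{Introduction}

Much of the theory of risk measures rests on writing risk as the worst case in a family of simpler evaluations; see \cite{ADEH,FS}. For law invariant coherent measures on an atomless probability space, Kusuoka \cite{Kus} showed that mixtures of the Average Value at Risk suffice. We refer to \cite{FRG,JST} for convex measures, to \cite{Dana,Leitner} for the role of stochastic dominance, to \cite{SY} for comonotonically convex measures that respect stochastic orders, and to \cite{NR,PS} for spaces with atoms.

Dentcheva and Ruszczy\'nski \cite{DR} treat the probability measure as a second variable, and call the resulting functional $\rho[Z,P]$ a \emph{risk form}. Their representation theorem \cite[Th.~3.1]{DR} provides one dual formula valid for all $P$. Its proof uses the Borel isomorphism theorem to move the problem to the space of bounded quantile functions, and then invokes \cite[Th.~4]{DR14}. That result depends on conjugate duality between bounded functions and finitely additive measures, followed by a passage to countably additive measures.

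The shortest other route known to us starts from the min--max formula of Mao and Wang \cite{MW}, which is stated on a fixed atomless space; see also \cite[Rem.~5.8]{JXZ}. It uses the description of the increasing convex order by the Average Value at Risk, weak compactness of the probability measures on $[0,1]$, and a minimax theorem. To reach the theorem of \cite{DR}, one must also transfer the risk form to an atomless space and convert the mixing measures into weights on quantiles.

Our argument needs none of these tools. If $Z$ has finitely many values, we list them in increasing order. The list is an \emph{interior} point of the cone of ordered vectors, so the risk, as a function of the list, has a subgradient there. Jensen's inequality shows that this subgradient supports the risk form at all functions and all probability measures at once. Rounding takes care of a general $Z$. After the definitions in Section~\ref{s:models}, we carry this out in Section~\ref{s:dual}.

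The ingredients have precedents. Supporting hyperplanes and convex duality on the cone of ordered vectors were used for samples of a fixed size by Kou, Peng, and Heyde \cite{KPH} and by Ahmed, Filipovi\'c, and Svindland \cite{AFS}. Averaging a quantile function over an interval underlies the notion of risk aversion in \cite{DR14}, and averaging over finite partitions is a standard device \cite{JST,RX}. Herdegen and Munari \cite{HM} derive the dual representation of the Average Value at Risk by treating simple functions first. Closest in spirit is the work of Kania \cite{Kania}, who recovers a law invariant coherent measure from its restrictions to dyadic partitions. That argument relies on subadditivity for all pairs of functions, on permutations of equally likely cells, and on the Fatou property. Our contribution is to take the subgradient on the level sets of the rounded function, and to use it for the whole risk form. With this choice comonotonic convexity is enough, the approximation is uniform, and nothing is required of the state space.

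The second main result of \cite{DR}, the risk disintegration formula, is independent of the first and already has an elementary proof. For completeness, Section~\ref{s:disintegration} gives a condensed version of that proof, for which we claim no new idea.

\section{Probabilistic Models and Risk Forms}
\label{s:models}

We use the terminology of \cite{DR}. Let $\Xc$ be a nonempty measurable space, $\Bb(\Xc)$ the bounded measurable real functions on it, and $\Pc(\Xc)$ the probability measures on it. A pair $[Z,P]\in\Bb(\Xc)\times\Pc(\Xc)$ is a \emph{model}, and a real function $\rho$ of models is a \emph{risk form}. In \cite{DR}, $\rho$ is also required to be measurable; this plays no part before Section~\ref{s:disintegration}.

The \emph{increasing convex order} $[Z,P]\preceq[V,Q]$ is defined by
\[
\int_\Xc (Z-\eta)_+\,dP\le\int_\Xc (V-\eta)_+\,dQ\quad\text{for all }\eta\in\Rb.
\]
Functions $Z$ and $V$ are \emph{comonotonic} if $(Z(x)-Z(x'))(V(x)-V(x'))\ge0$ for all $x,x'\in\Xc$.

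\begin{definition}
A risk form $\rho$ is called, when the stated condition holds for all arguments,
\begin{enumerate}
\item[\textup{(i)}] \emph{normalized}: $\rho[0,P]=0$;
\item[\textup{(ii)}] \emph{monotonic}: $Z\le V$ implies $\rho[Z,P]\le\rho[V,P]$;
\item[\textup{(iii)}] \emph{translation equivariant}: $\rho[Z+a,P]=\rho[Z,P]+a$ for $a\in\Rb$;
\item[\textup{(iv)}] \emph{positively homogeneous}: $\rho[\beta Z,P]=\beta\rho[Z,P]$ for $\beta\ge0$;
\item[\textup{(v)}] \emph{comonotonically convex}: for comonotonic $Z,V$ and $\theta\in[0,1]$,
\[
\rho[\theta Z+(1-\theta)V,P]\le\theta\rho[Z,P]+(1-\theta)\rho[V,P];
\]
\item[\textup{(vi)}] \emph{consistent with the increasing convex order}: $[Z,P]\preceq[V,Q]$ implies $\rho[Z,P]\le\rho[V,Q]$.
\end{enumerate}
\end{definition}

A form satisfying (vi) is monotonic and takes equal values on models with the same distribution.

The \emph{quantile function} of a model is
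\[
\varPhi[Z,P](p)=\inf\{\eta: P(Z\le\eta)\ge p\},\qquad p\in(0,1].
\]
It belongs to the set $\Qb$ of bounded, nondecreasing, left-continuous functions on $(0,1]$, and it is monotonic and positively homogeneous in $Z$. Its distribution under the Lebesgue measure is that of $Z$ under $P$.

From convex analysis we need a single fact \cite[Th.~23.4]{Rock}: \emph{if $r$ is a real convex function on a convex set $C\subseteq\Rb^n$ and $z$ is an interior point of $C$, then some $g\in\Rb^n$ satisfies $r(v)-r(z)\ge\langle g,v-z\rangle$ for all $v\in C$.} Such a $g$ is a \emph{subgradient} of $r$ at $z$.

\section{The Dual and Kusuoka Representations}
\label{s:dual}

Let $\Mc$ be the set of finite countably additive Borel measures on $(0,1]$. For $\mu\in\Mc$, put
\begin{equation}
\label{conjugate}
L_\mu[Z,P]=\int_{(0,1]}\varPhi[Z,P]\,d\mu,\qquad
\rho^*(\mu)=\sup_{[V,Q]}\big\{L_\mu[V,Q]-\rho[V,Q]\big\},
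\end{equation}
where the supremum is over all models. The representation uses the probability measures in
\[
\Sc=\big\{\mu\in\Mc:\ p\mapsto\mu(0,p]\text{ is nondecreasing and convex on }(0,1],\ \mu(0,1]=1\big\}.
\]
We give $\Mc$ the weakest topology in which $\mu\mapsto\int\varPsi\,d\mu$ is continuous for every $\varPsi\in\Qb$. Since $-\1_{(0,p]}\in\Qb$, the linear maps $\mu\mapsto\mu(0,p]$ are continuous, so $\Sc$ is closed and convex.

\begin{lemma}
\label{l:support}
Let $\rho$ be translation equivariant, comonotonically convex, and consistent with the increasing convex order. For every model $[Z,P]$ in which $Z$ has finitely many values, there is $\mu\in\Sc$, whose density is a nondecreasing step function, such that
\begin{equation}
\label{support}
\rho[V,Q]-\rho[Z,P]\ \ge\ L_\mu[V,Q]-L_\mu[Z,P]\quad\text{for all models }[V,Q].
\end{equation}
\end{lemma}

\begin{proof}
Changing $Z$ on a $P$-null set affects neither side of \eqref{support}. We may thus assume that its values $z_1<\dots<z_n$ have probabilities $p_j=P(Z=z_j)>0$. Split $(0,1]$ into consecutive intervals $I_1,\dots,I_n$, closed on the right, of lengths $p_1,\dots,p_n$. Then $\varPhi[Z,P]=z_j$ on $I_j$.

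For $v$ in the cone $C=\{v\in\Rb^n:v_1\le\dots\le v_n\}$, set
\[
Z_v=\sum_{j=1}^n v_j\1_{\{Z=z_j\}},\qquad r(v)=\rho[Z_v,P].
\]
Any two of the functions $Z_v$ are comonotonic, so $r$ is convex on $C$. The point $z=(z_1,\dots,z_n)$ is interior to $C$, so $r$ has a subgradient there. Writing its coordinates as $p_jh_j$, we have
\begin{equation}
\label{subgradient}
r(v)-r(z)\ \ge\ \sum_{j=1}^n p_jh_j(v_j-z_j),\qquad v\in C.
\end{equation}
Let $\mu$ have density $h_j$ on $I_j$. We make four choices of $v$ in \eqref{subgradient}.

\smallskip
(a) Take $v=z\pm(1,\dots,1)$. The left side is $\pm1$, and hence $\sum_j p_jh_j=1$.

\smallskip
(b) Take $v=z-(1,0,\dots,0)$. The left side is at most $0$ by monotonicity, and hence $h_1\ge0$.

\smallskip
(c) For $j<n$, obtain $v$ from $z$ by replacing both $z_j$ and $z_{j+1}$ with their mean $m=(p_jz_j+p_{j+1}z_{j+1})/(p_j+p_{j+1})$. Then $v\in C$, and $[Z_v,P]\preceq[Z,P]$ by the convexity of $(\,\cdot-\eta)_+$. So the left side is at most $0$. The right side is $t(h_j-h_{j+1})$, where $t=p_j(m-z_j)=p_{j+1}(z_{j+1}-m)>0$. Hence $h_j\le h_{j+1}$.

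\smallskip
By (a)--(c), $\mu$ has a nondecreasing probability density, and so $\mu\in\Sc$.

\smallskip
(d) Given any model $[V,Q]$, take $v_j=p_j^{-1}\int_{I_j}\varPhi[V,Q](p)\,dp$. Then $v\in C$, because $\varPhi[V,Q]$ is nondecreasing. For every $\eta$, Jensen's inequality on each $I_j$ gives
\[
\sum_{j=1}^n p_j(v_j-\eta)_+\le\int_0^1\big(\varPhi[V,Q](p)-\eta\big)_+\,dp=\int_\Xc(V-\eta)_+\,dQ.
\]
Thus $[Z_v,P]\preceq[V,Q]$, and
\[
\rho[V,Q]-\rho[Z,P]\ge r(v)-r(z)\ge\sum_{j=1}^n p_jh_j(v_j-z_j)=L_\mu[V,Q]-L_\mu[Z,P].
\qedhere
\]
\end{proof}

The following is \cite[Th.~3.1]{DR}, without its assumptions that $\Xc$ is an uncountable Polish space and that $\rho$ is normalized.

\begin{theorem}
\label{t:dual}
Let $\rho$ be translation equivariant, comonotonically convex, and consistent with the increasing convex order. Then
\begin{equation}
\label{D-def}
\Dc_\rho=\cl\{\mu\in\Sc:\rho^*(\mu)<\infty\}
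\end{equation}
is a closed convex subset of $\Sc$, determined by $\rho$ alone, and for every model
\begin{equation}
\label{dual}
\rho[Z,P]=\sup_{\mu\in\Dc_\rho}\bigg\{\int_{(0,1]}\varPhi[Z,P]\,d\mu-\rho^*(\mu)\bigg\}.
\end{equation}
If $\rho$ is also positively homogeneous, then $\rho^*=0$ on $\Dc_\rho$.
\end{theorem}

\begin{proof}
As a supremum of affine functions, $\rho^*$ is convex. Thus $\Dc_\rho$ is the closure of a convex subset of the closed set $\Sc$, which gives the first assertion.

The inequality ``$\ge$'' in \eqref{dual} holds by the definition of $\rho^*$. For the converse, fix $\varepsilon>0$ and put $W=\varepsilon\lfloor Z/\varepsilon\rfloor$. This function has finitely many values, and $Z-\varepsilon\le W\le Z$. Let $\mu$ be the measure given by Lemma~\ref{l:support} for $[W,P]$. By \eqref{support}, the supremum in \eqref{conjugate} is attained at $[W,P]$. Therefore $\mu\in\Dc_\rho$ and
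\begin{equation}
\label{epsilon}
L_\mu[Z,P]-\rho^*(\mu)\ \ge\ L_\mu[W,P]-\rho^*(\mu)\ =\ \rho[W,P]\ \ge\ \rho[Z,P]-\varepsilon.
\end{equation}
As $\varepsilon$ is arbitrary, \eqref{dual} follows.

If $\rho$ is positively homogeneous, then so is $L_\mu-\rho$. Its supremum $\rho^*(\mu)$ is then $0$ if $L_\mu\le\rho$, and $+\infty$ otherwise. The condition $L_\mu\le\rho$ is closed in $\mu$, so
\begin{equation}
\label{D-hom}
\Dc_\rho=\{\mu\in\Sc:L_\mu\le\rho\}=\{\mu\in\Sc:\rho^*(\mu)=0\},
\end{equation}
which proves the last assertion.
\end{proof}

Two points in the wording of \cite[Th.~3.1]{DR} deserve comment. First, the dual set is there called uniquely defined. This must be read as saying that $\rho$ specifies it, as in \eqref{D-def}, because other closed convex sets may give the same supremum (cf.\ \cite{PS}). For example, let $\nu$ be uniform on $(1/2,1]$ and let $\rho=L_\nu$ be the corresponding Average Value at Risk. Then both $\{\nu\}$ and the segment joining $\nu$ to the Lebesgue measure represent $\rho$, with $\rho^*=0$. In the homogeneous case, \eqref{D-hom} identifies $\Dc_\rho$ as the unique largest subset of $\Sc$ over which $\sup_\mu L_\mu=\rho$.

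Second, that statement names no topology. Our $\Dc_\rho$ is closed in every topology finer than ours, including those of total variation and of the pairing with all bounded Borel functions. It is also closed under weak convergence of probability measures. Indeed, a weak limit $\mu$ of measures in $\Sc$ has a convex distribution function, and hence no atoms in $(0,1)$. Every $\varPsi\in\Qb$ is then continuous $\mu$-almost everywhere, so the convergence holds in our topology as well.

We now turn to the Kusuoka representation \cite[Cor.~3.3]{DR}. Because the densities in Lemma~\ref{l:support} are step functions, it follows by the usual summation by parts.

\begin{definition}
The \emph{Average Value at Risk} of a model is
\[
\avar_s[Z,P]=\frac1s\int_{1-s}^1\varPhi[Z,P](p)\,dp\quad\text{for }s\in(0,1],
\]
and $\avar_0[Z,P]=\varPhi[Z,P](1)$.
\end{definition}

\begin{corollary}
\label{c:Kusuoka}
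Let $\rho$ be positively homogeneous and satisfy the assumptions of Theorem~\ref{t:dual}. There is a convex set $\varLambda_\rho$ of probability measures on $[0,1]$ such that, for every model,
\[
\rho[Z,P]=\sup_{\lambda\in\varLambda_\rho}\int_{[0,1]}\avar_s[Z,P]\,\lambda(ds).
\]
\end{corollary}

\begin{proof}
Let $\varLambda_\rho$ consist of the probability measures $\lambda$ for which $\int\avar_s\,\lambda(ds)\le\rho$ on all models. This set is convex, and ``$\ge$'' is immediate. Now take the measure $\mu$ from \eqref{epsilon}, with density $h_j$ on intervals of lengths $p_j$. Put $h_0=0$ and $s_j=p_j+\dots+p_n$. The density equals $\sum_j(h_j-h_{j-1})\1_{(1-s_j,1]}$, so
\[
L_\mu=\sum_{j=1}^n\lambda_j\avar_{s_j},\qquad
\lambda_j=s_j(h_j-h_{j-1})\ge0,\qquad
\sum_{j=1}^n\lambda_j=\mu(0,1]=1.
\]
By \eqref{D-hom}, $\sum_j\lambda_j\delta_{s_j}\in\varLambda_\rho$ and $\rho^*(\mu)=0$. By \eqref{epsilon}, this mixture has value at least $\rho[Z,P]-\varepsilon$ at $[Z,P]$.
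\end{proof}

All auxiliary models in these proofs carry the probability measure of the model being evaluated. The results therefore remain true if $P$ ranges over any nonempty subset of $\Pc(\Xc)$, for example a single measure with atoms. This does not conflict with the counterexamples on spaces with atoms in \cite[Sec.~3]{PS}, which assume law invariance in place of consistency with the increasing convex order.

\section{Disintegration of Risk Forms}
\label{s:disintegration}

Let $\Xc$ and $\Yc$ be nonempty Polish spaces. For $\lambda\in\Pc(\Xc)$ and a kernel $Q:\Xc\to\Pc(\Yc)$, write $\lambda\otimes Q$ for the measure $\lambda(dx)\,Q(dy|x)$. Every $P\in\Pc(\Xc\times\Yc)$ has the form $P_\Xc\otimes P_{\Yc|\Xc}$, where $P_\Xc$ is its marginal. For $f\in\Bb(\Xc)$, put $\underline f(x,y)=f(x)$.

Let $\rho$ be a monotonic, normalized, translation equivariant risk form on $\Xc\times\Yc$. Its \emph{conditional risk operator} is
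\[
\rho_{\Yc|\Xc}[Z,Q](x)=\rho[Z,\delta_x\otimes Q].
\]
This function of $x$ lies between $\inf Z$ and $\sup Z$. As in \cite{DR}, we now assume that $\rho$ is measurable, so that the function belongs to $\Bb(\Xc)$.

\begin{definition}
A risk form has the \emph{support property} if $\rho[Z,P]$ depends on $Z$ only through its restriction to $\supp P$. The form $\rho$ on $\Xc\times\Yc$ is \emph{conditionally consistent} if $\rho_{\Yc|\Xc}[Z,Q]\le\rho_{\Yc|\Xc}[Z',Q']$ implies $\rho[Z,\lambda\otimes Q]\le\rho[Z',\lambda\otimes Q']$ for all $\lambda\in\Pc(\Xc)$.
\end{definition}

\begin{theorem}[{\cite[Th.~4.3]{DR}}]
Let $\rho$ be as above, conditionally consistent, and with the support property. There is exactly one risk form $\rho_\Xc$ on $\Xc$ such that
\begin{equation}
\label{disintegration}
\rho[Z,P]=\rho_\Xc\big[\rho_{\Yc|\Xc}[Z,P_{\Yc|\Xc}],P_\Xc\big]\quad\text{for all }[Z,P].
\end{equation}
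It satisfies $\rho_\Xc[f,P_\Xc]=\rho[\underline f,P]$, and it inherits monotonicity, normalization, translation equivariance, and the support property.
\end{theorem}

\begin{proof}
The support of $\delta_x\otimes Q$ lies in $\{x\}\times\Yc$, where $\underline f$ is the constant $f(x)$. The support property, translation equivariance, and normalization thus give
\begin{equation}
\label{lift}
\rho_{\Yc|\Xc}[\underline f,Q]=f\quad\text{for every kernel }Q.
\end{equation}
Fix a constant kernel $Q_0$ and define $\rho_\Xc[f,\lambda]=\rho[\underline f,\lambda\otimes Q_0]$. This form inherits the four properties, the last because $\supp(\lambda\otimes Q_0)\subseteq\supp\lambda\times\Yc$.

Let $f=\rho_{\Yc|\Xc}[Z,Q]$. By \eqref{lift}, the conditional risk operator has the same value at $[Z,Q]$ and at $[\underline f,Q_0]$. Conditional consistency, used in both directions, gives $\rho[Z,\lambda\otimes Q]=\rho_\Xc[f,\lambda]$, which is \eqref{disintegration}. Finally, by \eqref{lift}, any form satisfying \eqref{disintegration} takes the value $\rho[\underline f,P]$ at $[f,P_\Xc]$. This proves the stated identity and uniqueness.
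\end{proof}

\section{Conclusions}

The dual representation of risk forms reduces to one subgradient inequality in $\Rb^n$. Three substitutions in it show that the subgradient is a nondecreasing probability density, and a fourth extends it to all models. The representing measures are constructed with step densities, so countable additivity needs no separate argument and finite mixtures suffice in the Kusuoka formula.

In \cite{DR}, the existence of one representation for all probability measures is attributed to two conditions: consistency with the increasing convex order, and an uncountable Polish state space. The proof above shows that the second can be dropped. Boundedness of $Z$ is still used in the rounding step, and we have not addressed the extension to unbounded functions proposed in \cite{DR}.

\end{document}
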